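# A Dichotomy for the Flow Coefficients of Facets of the Single Source Fixed Charge Network Flow Design Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Schaffers described the single source fixed charge flow polyhedron, in its natural variables, for a class of series-parallel networks with two transshipment nodes, or hubs. All his flow coefficients are 0 or 1. We determine on which backbones such coefficients stay small, the backbone being the graph left when the sinks with at most two neighbours are suppressed. If it is a cactus, the multicommodity formulation is exact and every facet has integer flow coefficients bounded by the number $N$ of arcs. Over any other fixed backbone, with parallel arcs, a suitable root and unit demands, the facets encode arbitrary linear systems. Flow coefficients of size $2^{\Omega(N)}$ are then needed, and testing membership is as hard as linear programming. This already happens on series-parallel networks with three hubs.

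## 1 Introduction

### 1.1 The network design problem

An instance has a directed graph $(V,A)$ with $N$ arcs, parallel arcs being allowed, a root $r$ and a set $M$ of commodities. Commodity $m$ has a volume $d^m\ge0$ and a destination $s^m\ne r$ reachable from $r$. The arcs of a set $C\subseteq A$ carry variable costs $c_a$, and those of a set $F\subseteq A$ carry fixed charges $f_a$. We put $c_a=0$ outside $C$, and call an arc outside $C\cup F$ *costless*.

A *solution* is a set $Y$ of open arcs together with a directed $r$–$s^m$ path $Z^m\subseteq Y$ for each $m$. Its vector $(x,y)\in\mathbb R^C\times\mathbb R^F$ records the volume $x_a$ through arc $a$ and the indicator $y_a$ of $a\in Y$. Its cost is $cx+fy$. Let $P^I$ be the convex hull of these vectors plus the non-negative orthant.

### 1.2 Linear descriptions

The multicommodity relaxation $P_{xy}$ consists of the points $(x,y)\ge0$ for which there are unit $r$–$s^m$ flows $z^m\ge0$ with

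$$x_a\ge\sum_{m\in M}d^mz^m_a\quad(a\in C),\qquad y_a\ge z^m_a\quad(a\in F,\ m\in M).$$

Both polyhedra are full-dimensional, and $P^I\subseteq P_{xy}$. Rardin and Wolsey [RW93] showed that their dicut collection inequalities describe $P_{xy}$.

The *height* of a facet $cx+fy\ge K$ is the least value of $\max_a c_a$ over the positive scalings that make $c$ integral. Every description in the natural variables contains every facet, so a lower bound on heights applies to all such descriptions.

Cut inequalities suffice on series-parallel graphs when $C=\emptyset$, by a result of Prodon, Liebling and Gröflin (see [Goe94]). Flow coefficients 0 and 1 suffice for uncapacitated lot sizing [BVW84]. Schaffers [Sch94] proved $P_{xy}=P^I$ for a class of series-parallel instances with two transshipment nodes, and described $P^I$ by inequalities of height at most one. He closed by asking for the inequalities of all series-parallel instances.

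The closest later work is that of Küçükyavuz and Pochet [KP09]. They describe lot sizing with backlogging, using general integer coefficients. That network is series-parallel, with one transshipment node per period. We know of no earlier superpolynomial lower bound on heights for a bounded number of transshipment nodes.

### 1.3 The classes of instances

A *customer* is a node other than $r$ with no leaving arc and at most two distinct neighbours. The other nodes different from $r$ are *hubs*. The *backbone* is the simple graph on the root and the hubs in which two nodes are adjacent if an arc joins them or if they have a common customer. An instance is *over* a simple graph $H$ if its backbone is isomorphic to a subgraph of $H$. The root may be any node of $H$.

A *cactus* is a graph in which no edge lies on two cycles. The instances of [Sch94] are over the triangle. The smallest graph that is not a cactus is the *diamond*, $K_4$ minus an edge. Instances over the diamond are series-parallel and have at most three hubs.

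For an integer matrix $B$ with $\nu$ columns, put

$$\mathcal K(B)=\{\xi\in\mathbb R^\nu_+:B\xi=0\},\qquad \sigma=\nu+\sum_{i,j}\lceil\log_2(1+|B_{ij}|)\rceil .$$

**Theorem 1 (Universality)** *Fix a graph $H$ that is not a cactus. For every $B$ there are an instance over $H$ with unit volumes and $O(\sigma\log\sigma)$ arcs, a point $\bar q\in P^I$, and pairs of parallel arcs $a_i,a_i'\in C$ such that, for $P=P^I$ and for $P=P_{xy}$,*

$$\{(c_{a_i'}-c_{a_i})_{i\le\nu}:\ \bar q\text{ minimizes }cx+fy\text{ over }P\}=\mathcal K(B).\tag{1}$$

*Every extreme ray of $\mathcal K(B)$ is obtained in this way from a facet of $P$.*

**Theorem 2 (Lower Bounds)** *Fix a graph $H$ that is not a cactus, and consider the instances over $H$ with unit volumes. The following hold for $P=P^I$ and for $P=P_{xy}$.*

1. *For every $k\ge1$, some instance with $21k+O(1)$ arcs has a facet of height at least $2^k$.*
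2. *Given an instance and a rational point, deciding whether the point lies in $P$ is complete for polynomial time under log-space reductions. Feasibility of a system of linear inequalities of encoding length $L$ reduces to one such test in time $L\log^{O(1)}L$.*

The hypothesis on $H$ cannot be weakened.

**Theorem 3 (Cactus Backbones)** *For every instance over a cactus, with any root, volumes and sets $C,F$, we have $P_{xy}=P^I$, and every facet has height at most $|C|$.*

Thus the exactness theorem of [Sch94] extends to every cactus, with heights at most linear. One additional hub is enough to make the heights exponential.

## 2 Proof of Universality

### 2.1 Scheme of the proof

Divide the points $1,\dots,n$ into consecutive *cells* of two or three points. An *interval* is a pair $I=(i,i')$ with $i<i'$ in the same cell. A *link* is a pair of intervals $(I,J)$ with $I$ in an earlier cell than $J$. A *queue* is a sequence of links $(I_t,J_t)$ such that

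- the right end of $I_t$ is at most the left end of $I_{t+1}$, and
- the cell of $J_t$ comes strictly before the cell of $J_{t+1}$.

A *two-queue system* consists of the cells and two queues. A *placement* of it is a non-decreasing vector $p\in\mathbb R^n$ that gives the same length to the two intervals of each link. Here the length of $(i,i')$ is $p_{i'}-p_i$.

Step 1 encodes $\mathcal K(B)$ in a two-queue system. Step 2 builds an instance over the diamond, with one triangle per queue, and shows that each inequality tight at a certain point gives a placement. Step 3 proves the converse.

### 2.2 Step 1: two queues suffice

**Lemma 1** *There is a two-queue system with $O(\sigma\log\sigma)$ points and links, and with distinct two-point cells $E_1,\dots,E_\nu$, such that the vector of lengths of the $E_i$ ranges exactly over $\mathcal K(B)$.*

*Proof of lemma 1*

We first rewrite $B\xi=0$ as $\mu=O(\sigma)$ equations of the form $\xi_\alpha+\xi_\beta=\xi_\gamma$ in non-negative variables. Introduce $\zeta$ with $\zeta+\zeta=\zeta$, so that $\zeta=0$. In each non-zero row, move the negative terms to the other side. Compute each side by doublings and additions, an empty side being $\zeta$, and impose left $+\ \zeta=$ right. Finally add $\xi_i+\zeta=\xi_i$, so that every original variable occurs.

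The cells are arranged in successive layers. Layer 0 has one three-point cell per equation. Its left, right and whole intervals are labelled $\alpha,\beta,\gamma$. All later cells have two points and inherit their labels along the links.

Layer 1 has $3\mu$ cells. Taking the equations in order, link the left and right intervals to new cells by the first queue, and the whole interval to a new cell by the second queue.

Next we sort by label, using one new layer for each bit, from the least significant to the most significant. The cells whose bit is 0 are linked, in order and by the first queue, to the first cells of the new layer. The other cells are linked, in order and by the second queue, to the remaining ones. This is a radix sort, so after $O(\log\sigma)$ layers the cells with equal labels are consecutive.

In a last layer, create one cell for each pair of adjacent cells with equal labels, from left to right. Link the left member of the pair to it by the first queue, and the right member by the second.

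Both sequences of links are queues. The links say exactly that intervals with the same label have the same length, and layer 0 then gives the equations. Conversely, any non-negative solution gives a placement by laying the cells one after another. Take for $E_i$ a cell of layer 1 with label $i$. □

### 2.3 Step 2: the instance

Take a two-queue system. Index its queues by $h\in\{u,w\}$, and write $\bar h$ for the other index. The instance has hubs $u,v,w$, and customers $s_{h,j}$ $(h\in\{u,w\},\ 1\le j\le n)$, each with one commodity of unit volume. Its arcs are as follows.

| Arcs | From and to | Costs |
|---|---|---|
| $b_j$, for each point $j$ | $r\to v$ | variable and fixed |
| $a_{h,t,0},\,a_{h,t,1}$, for each link $t$ of queue $h$ | $r\to h$ | variable and fixed |
| $e_{h,t}$, for each link $t$ of queue $h$ | $h\to v$ | variable and fixed |
| one *direct* arc per customer | $r\to s_{h,j}$ | fixed |
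| one arc per customer | $h\to s_{h,j}$ | costless |
| two further arcs | $v\to u,\ v\to w$ | costless |

The instance is over the diamond with missing edge $uw$. If there are $T$ links in all, it has $5n+3T+2$ arcs.

To each arc $\rho$ from the root to a hub we attach a tree $T_\rho$ and two *levels* $\lambda_u,\lambda_w$.

- For $\rho=b_j$, the tree is $\{b_j,(v,u),(v,w)\}$ and $\lambda_u=\lambda_w=j$.
- For $\rho=a_{h,t,\kappa}$, write link $t$ of queue $h$ as $((i_0,i_1),(j_0,j_1))$. The tree is $\{\rho,e_{h,t},(v,\bar h)\}$, and $\lambda_h=i_\kappa$, $\lambda_{\bar h}=j_\kappa$.

The solution $X_\rho$ opens $T_\rho$ and all costless arcs. It serves $s_{h,j}$ through $T_\rho$ if $j\ge\lambda_h$. Otherwise it opens and uses the direct arc of $s_{h,j}$. The solution $X^h_\rho$ is the same, except that $s_{h,\lambda_h}$ is also served directly.

Let $\mathcal S$ be the family of all $X_\rho,X^u_\rho,X^w_\rho$, and let $\bar q$ be the average of their vectors.

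**Lemma 2** *If $\bar q$ minimizes $cx+fy$ over $P^I$, then $p_j=c_{b_j}$ is a placement.*

*Proof of lemma 2*

All solutions in $\mathcal S$ are optimal. Comparing $X_\rho$ with $X_\rho^h$, we see that the $c$-length of the path to $h$ in $T_\rho$ equals the fixed charge of the direct arc of $s_{h,\lambda_h}$.

For $\rho=b_j$, this shows that the direct arcs of $s_{u,j}$ and $s_{w,j}$ both have charge $p_j$. For $\rho=a_{h,t,\kappa}$, it then gives

$$c_\rho=p_{i_\kappa},\qquad c_\rho+c_{e_{h,t}}=p_{j_\kappa}.$$

Hence $p_{j_0}-p_{i_0}=p_{j_1}-p_{i_1}$, which is the condition of the link.

Finally, serving $s_{u,j+1}$ directly in $X_{b_j}$ changes the cost by $p_{j+1}-p_j$. By optimality this is non-negative. □

### 2.4 Step 3: the valid inequalities

**Lemma 3** *For every placement there are a placement $p$ with the same interval lengths and costs $(c,f)\ge0$ such that $c_{b_j}=p_j$ for all $j$ and $\bar q$ minimizes $cx+fy$ over $P_{xy}$.*

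*Proof of lemma 3*

Let $\Lambda$ exceed every interval length. Obtain $p$ by translating the cells so that the $\beta$-th one starts at $4^\beta\Lambda$.

Put $c_{b_j}=p_j$. For link $t$ of queue $h$, written as above, put

$$c_{a_{h,t,\kappa}}=p_{i_\kappa},\qquad c_{e_{h,t}}=p_{j_0}-p_{i_0}=p_{j_1}-p_{i_1}.$$

If the second interval of the link is in cell $\beta$, then $c_{e_{h,t}}$ lies between $4^\beta\Lambda/2$ and $4^\beta\Lambda$. By the definition of a queue, the pairs

$$(c_{a_{h,t,\kappa}},\,c_{e_{h,t}}),$$

taken in lexicographic order of $(t,\kappa)$, are therefore non-decreasing in both coordinates. Join them by segments, and prolong the result at both ends by half-lines of slope one. On the resulting curve $\Gamma_h$, any two points are comparable and the sum of the coordinates takes every real value.

Let $m$ be the commodity of $s_{h,j}$. If queue $\bar h$ is not empty, choose $(\tau,\tau')\in\Gamma_{\bar h}$ with $\tau+\tau'=p_j$. Define

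$$f^m_a=\begin{cases}
p_j&\text{if $a$ is the direct arc of }s_{h,j},\\
(p_j-c_a)^+&\text{if $a$ goes from $r$ to $v$ or to $h$},\\
(\tau-c_a)^+&\text{if $a$ goes from $r$ to }\bar h,\\
(\tau'-c_a)^+&\text{if $a$ goes from $\bar h$ to }v,\\
0&\text{otherwise,}
\end{cases}$$

and put $f=\sum_mf^m$.

A path to $s_{h,j}$ is either the direct arc, or reaches $h$ along $r,h$ or $r,v,h$ or $r,\bar h,v,h$. In each case its length for $c+f^m$ is at least $p_j$. So every point of $P_{xy}$ satisfies

$$cx+fy\ \ge\ \sum_m(c+f^m)z^m\ \ge\ 2\sum_jp_j.\tag{2}$$

It remains to show that the solutions in $\mathcal S$ satisfy (2) with equality. The path to $h$ in $T_\rho$ has $c$-length $p_{\lambda_h}$. Moreover,

$$f^m(T_\rho)=(p_j-p_{\lambda_h})^+ .$$

This is immediate if $\rho$ enters $v$ or $h$. If $\rho=a_{\bar h,t,\kappa}$, it holds because $\tau-c_\rho$ and $\tau'-c_{e_{\bar h,t}}$ do not have opposite signs, and their sum is $p_j-p_{\lambda_h}$.

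The cost of a solution is $\sum_m(f^m(Y)+c(Z^m))$. In a solution of $\mathcal S$, a commodity served through the tree has $j\ge\lambda_h$ and contributes $(p_j-p_{\lambda_h})+p_{\lambda_h}$. A commodity served directly has $j\le\lambda_h$ and contributes $0+p_j$. So equality holds. □

### 2.5 Proof of the lower bounds

*Proof of theorem 1*

Suppose first that $H$ is the diamond. For $E_i=(j,j')$, put $a_i=b_j$ and $a_i'=b_{j'}$. Since $\bar q\in P^I\subseteq P_{xy}$, lemmas 1, 2 and 3 give (1) for both polyhedra.

The cost vectors minimized at $\bar q$ form the cone generated by the facets containing $\bar q$. The images of these facets therefore generate $\mathcal K(B)$, and each extreme ray is spanned by one of them.

Now let $H$ be any graph that is not a cactus. It has two nodes joined by three internally disjoint paths, at least two of which have inner nodes. Take one of the two nodes as $r$, and its neighbours on these two paths as $u$ and $w$. The remaining nodes of the three paths form a tree adjacent to $r$, $u$ and $w$. Replace $v$ by this tree, with costless arcs in both directions along its edges. The new instance is over $H$, has $O(1)$ more arcs, and has the same polyhedra $P^I$ and $P_{xy}$. □

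*Proof of theorem 2*

*Part 1.* Take a two-point cell followed by $k$ three-point cells. Link the whole interval of each cell to the left interval of the next cell by one queue, and to its right interval by the other.

The lengths of the first and last cells range exactly over the ray spanned by $(1,2^k)$. As in the previous proof, some facet has two differences of flow coefficients equal to $t$ and $2^kt$, with $t>0$. When its vector $c\ge0$ is integral we have $t\ge1$, so its height is at least $2^k$. Here $n=3k+2$ and $T=2k$, which gives $21k+12$ arcs over the diamond.

*Part 2.* By Farkas' lemma, an integer system $B^{\mathsf T}\eta\le g$ is feasible if and only if $g\xi\ge0$ on $\mathcal K(B)$. Add two variables, defined by $\xi_+=\sum_ig_i^+\xi_i$ and $\xi_-=\sum_i(-g_i)^+\xi_i$, and apply theorem 1 to the enlarged matrix. Let $\Delta$ be the vector with four entries $\pm1$ such that $(c,f)\Delta=\xi_+-\xi_-$ under (1). Put

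$$q=\bar q+\varepsilon\Delta,\qquad\varepsilon=2^{-7N\lceil\log_2N\rceil}.$$

If the system is infeasible, some cost vector minimized over $P_{xy}$ at $\bar q$ is negative on $\Delta$. Hence $q\notin P_{xy}$.

If it is feasible, $q$ satisfies every facet inequality of $P^I$ that is tight at $\bar q$. Consider any other facet. The dimension is at most $2N$, the vertices are integral with entries at most $N$, and the extreme rays are unit vectors. By Cramer's rule the facet has an integral normal with entries at most $(2N^2)^{2N}$. Its slack at $\bar q$ is then at least $1/|\mathcal S|\ge1/(3N)$. This exceeds $4\varepsilon(2N^2)^{2N}$, since $N\ge12$. Hence $q\in P^I$.

Four coordinates of $q$ have $O(N\log N)$ bits, and the others have $O(\log N)$ bits. The positions in the radix sort and the coordinates of $\bar q$ are obtained by counting. The reduction can thus be carried out in time $L\log^{O(1)}L$, and also in logarithmic space. Linear feasibility is log-space hard for polynomial time [DLR79].

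Conversely, membership in $P_{xy}$ is a linear program. For $P^I$ and non-negative costs, some optimal solution is an arborescence. For fixed $H$ we find one in polynomial time: enumerate at most one entering arc per hub, and let each customer choose its best arc. Membership is then polynomial by the equivalence of optimization and separation [GLS81]. □

### 2.6 Comments

Universality theorems are known for travelling salesman polytopes [BS96] and three-way transportation polytopes [DO06]. Two-commodity flow is as hard as linear programming [Ita78], even under nearly linear time reductions for polynomially bounded programs [DKZ22]. Removing large coefficients by doubling is standard in this literature. Lemma 1 is in the spirit of the two-queue subdivisions of Dujmović and Wood [DW05]. What is specific to the present problem is that one triangle of the backbone realizes a whole queue.

A few artificial variables do not remove the large coefficients. Suppose that a system with $t$ artificial variables, and integer coefficients of absolute value at most $U$, projects onto $P^I$. Each facet comes from an extreme ray of the projection cone. It thus combines at most $t+1$ rows, with integer multipliers at most $t!\,U^t$, and has height at most $(t+1)!\,U^{t+1}$. For the instances of part 1 of theorem 2, a polynomial bound on $U$ forces $t=\Omega(N/\log N)$.

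## 3 Proof for Cactus Backbones

### 3.1 Characterization of the facets

In this subsection the instance is arbitrary. Let $cx+fy\ge K$ be a facet of $P_{xy}$ with $c\ne0$, and let $(\bar x,\bar y)$ be in its relative interior. Put $\bar y_a=\infty$ outside $F$.

Let $Q^m$ be the polyhedron of unit $r$–$s^m$ flows with capacities $\bar y$, and let $O^m$ be its face minimizing $c$. Choose $z^m$ in the relative interior of $O^m$. Call an arc *free* for $m$ if $0<z^m_a<\bar y_a$.

A vector $\delta\in\mathbb R^A$ is *balanced* if

- it vanishes wherever $c$ does, and
- for each $m$, its signed sum is zero around every undirected cycle of arcs free for $m$.

By optimality of the $z^m$, the vector $c$ is balanced.

**Lemma 4** *Every balanced vector is a multiple of $c$.*

*Proof of lemma 4*

Two points of $O^m$ differ by a circulation on free arcs, so a balanced $\delta$ is constant on $O^m$. Now $c$ is in the relative interior of the normal cone of $O^m$. Hence, for small $\varepsilon>0$, the vector $c'=c+\varepsilon\delta$ is non-negative, and every point of $O^m$ minimizes it over $Q^m$.

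The section of $P_{xy}$ at $y=\bar y$ is $\sum_md^mQ^m|_C+\mathbb R^C_+$. Since $\bar x$ minimizes $c$ over it, $\bar x$ is the sum of a point of $\sum_md^mO^m|_C$ and a non-negative vector supported where $c$ vanishes. So $\bar x$ also minimizes $c'$ over the section. Near $\bar x$, the section coincides with the half-space $cx\ge c\bar x$. Therefore $c'$ is a multiple of $c$. □

### 3.2 Reduction to a ring

Take an instance over a cactus $H$. Enlarging $H$, we may assume that it is connected and that its blocks are cycles. Assign each customer to an edge of $H$ containing its neighbours.

Each block, with its customers, is an instance rooted at its node closest to $r$. Its commodities are those whose paths use the block. Their destinations are the nodes where these paths leave it or end. For non-negative costs, the integer and the relaxed optimal values are both sums over the blocks. So $P^I$ and $P_{xy}$ are the Cartesian products of the polyhedra of the blocks, and it suffices to treat one block.

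Delete the arcs entering its root, which only contribute factors $\mathbb R_+$. Merge commodities with the same destination. Move any destination that lies on the cycle to a new customer, attached to it by a costless arc. The last two operations change neither polyhedron.

We obtain a *ring* with nodes $0,1,\dots,k,k+1$, where $k\ge2$ and both $0$ and $k+1$ denote $r$. Edge $e$ joins $e$ to $e+1$, and this direction is called clockwise. Each commodity has its own customer, assigned to some edge $j$.

By flow conservation, a unit flow to that customer has parameters $\alpha\in[0,1]$ and $\ell\in[\alpha-1,\alpha]$ such that its net clockwise flow is

$$\alpha\ \text{ on edges }e<j,\qquad \ell\ \text{ on edge }j,\qquad\alpha-1\ \text{ on edges }e>j.\tag{3}$$

The customer receives $\alpha-\ell$ from node $j$ and the rest from node $j+1$.

### 3.3 Exactness

**Lemma 5** *On a ring, $P_{xy}=P^I$.*

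*Proof of lemma 5*

Fix $(c,f)\ge0$ and a feasible $(x,y,z)$, with $y_a=\infty$ outside $F$. We construct a random solution of expected cost at most $cx+fy$.

For each edge and direction, sort the parallel arcs by non-decreasing $c_a$, and lay them out from $0$ as consecutive intervals of lengths $y_a$. Without increasing the cost, we may assume that each $z^m$ has no directed cycle and fills these parallel arcs in the sorted order.

Draw $\theta$ uniformly from $(0,1)$. On each edge, open the clockwise arc whose interval contains $\theta$ and the counterclockwise arc whose interval contains $1-\theta$, when they exist. Route a commodity with parameters $j,\alpha,\ell$ as follows.

- If $\theta<\alpha$, go clockwise to $j$, and continue to $j+1$ if $\theta<\ell$.
- If $\theta>\alpha$, go counterclockwise to $j+1$, and continue to $j$ if $1-\theta<-\ell$.

The route stops at $j$ with probability $\alpha-\ell$, and at $j+1$ otherwise. From there, open and use an arc to the customer, chosen with probability proportional to $z^m_a$.

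Commodity $m$ uses each arc $a$ with probability $z^m_a$, and $a$ is open with probability at most $y_a$. So both polyhedra have the same minimum for every non-negative cost vector. □

### 3.4 Structure of the facets

Take a facet with $c\ne0$ of a ring instance, with the flows $z^m$ of section 3.1.

The *signed price* of a ring arc is $c_a$ if it is clockwise and $-c_a$ otherwise. Let $\Omega_e$ consist of $0$ and the signed prices on edge $e$. A *gap* is a pair of consecutive elements of some $\Omega_e$. There are at most $|C|$ gaps.

Let $g$ be a vector indexed by the gaps. For $\omega\in\Omega_e$, let $g_e[\omega]$ be the sum of $g$ over the gaps between $0$ and $\omega$, multiplied by the sign of $\omega$. The vector $g^*>0$ of the widths of the gaps satisfies $g^*_e[\omega]=\omega$.

Fix a commodity on edge $j$. Call an edge free if it has a free arc. All free arcs of an edge $e$ have the same signed price $\omega_e$, since $c$ is balanced. Likewise, free arcs from one node to the customer have the same price.

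Call the commodity *binding* if all edges $e\ne j$ are free, and either edge $j$ is free or $\sum_{e\ne j}\omega_e=0$. In the second case put $\omega_j=0$. In both cases $\sum_e\omega_e=0$. Hence $g^*$ solves the system

$$\sum_eg_e[\omega^m_e]=0\qquad(m\text{ binding}).\tag{4}$$

**Lemma 6** *System (4) is equivalent to a homogeneous system with a totally unimodular matrix.*

*Proof of lemma 6*

For $t\ge0$, let $R_e(t)$ be the least $p\ge0$ such that the clockwise arcs on $e$ with $c_a\le p$ have total capacity at least $t$. It is $\infty$ if there is no such $p$. Define $S_e(t)$ in the same way for the counterclockwise arcs. Both functions are non-decreasing.

Suppose that $e$ is free, with net clockwise flow $t$. We claim that $\omega_e=R_e(t)$ if $t\ge0$, and that $\omega_e=-S_e(-t)$ if $t\le0$. If both directions carry flow, then by optimality all used arcs on $e$ have price zero, and the claim follows. If only one direction does, then in that direction the arcs cheaper than a free arc are saturated and the dearer ones are empty. The claim follows again.

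By (3), a binding commodity with parameters $j,\alpha$ therefore satisfies

$$\begin{array}{ll}
\omega_e=R_e(\alpha)&(e<j),\\
-S_j(1-\alpha)\le\omega_j\le R_j(\alpha),&\\
\omega_e=-S_e(1-\alpha)&(e>j).
\end{array}\tag{5}$$

Suppose that two binding commodities have $j<j'$ and $\alpha\le\alpha'$. Then (5) gives $\omega\le\omega'$ in every coordinate. Both vectors have sum zero, so they are equal.

Keep one commodity for each distinct vector $\omega$. List these by decreasing $j$ and, for equal $j$, by increasing $\alpha$. By the previous paragraph, $\alpha$ is non-decreasing along the whole list. Put the zero vector in front.

Now follow coordinate $e$ along the list, using (5).

- While $j>e$, it is non-negative and non-decreasing.
- While $j=e$, it is non-increasing, because the other coordinates are non-decreasing and the sum is zero.
- While $j<e$, it is non-positive and non-decreasing.

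So it rises from $0$, then falls, and then rises without exceeding $0$. Each gap of $\Omega_e$ is thus crossed at most once upwards and at most once downwards.

Replace each equation in the list by its difference with the preceding one. The coefficient of a gap is now $+1$ where it is crossed upwards, $-1$ where it is crossed downwards, and $0$ elsewhere. A matrix of this kind, with at most one $+1$ and one $-1$ in each column, is totally unimodular. □

*Proof of theorem 3*

By section 3.2 and lemma 5, we have $P_{xy}=P^I$. It remains to bound the height of the facet considered above.

If there is no gap, $c$ vanishes on the ring. The two customer arcs of any free cycle then have equal prices. So the indicator vector of $\{a:c_a>0\}$ is balanced, and the height is one by lemma 4.

Otherwise (4) has the non-zero solution $g^*$. By lemma 6, it has a non-zero solution $g$ with entries in $\{0,\pm1\}$. On edge $e$, put $\delta_a=g_e[c_a]$ for clockwise arcs and $\delta_a=-g_e[-c_a]$ for counterclockwise arcs. We extend $\delta$ to a balanced vector.

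Fix a commodity on edge $j$. There are three undirected routes from $j$ to $j+1$: edge $j$, the rest of the ring, and the route through the customer. Apart from cycles of length two, every free cycle is the union of two free routes. If the first two routes are both free, they have the same signed $\delta$-length by (4).

Suppose that the customer route and some other route are free. There are two cases.

- *The free arcs entering the customer all have price zero.* Every free route then has signed $c$-length zero. Edge $j$, if free, has $\omega_j=0$ and so has $\delta$-length zero. If the rest of the ring is free, the commodity is binding with $\omega_j=0$, and that route has $\delta$-length zero by (4).
- *The free arcs entering the customer from one side have a positive price.* Give them the common value of $\delta$ that makes the customer route agree with the other free routes.

Put $\delta_a=0$ on all remaining arcs. Cycles of length two have signed sum zero by construction, so $\delta$ is balanced. It is non-zero and integral. Each entry is a signed sum of distinct entries of $g$, and so has absolute value at most $|C|$. By lemma 4, $\delta$ is a multiple of $c$. □

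### 3.5 Comments

Rounding with a single random number, as in lemma 5, is a standard way to prove exactness; see [BTV99]. On the triangle it gives a short proof of the exactness theorem of [Sch94].

Lemma 4 also shows that part 1 of theorem 2 has the right order for $P_{xy}$. With $h$ hubs, a free cycle has at most $h+2$ arcs. By Hadamard's inequality, every facet of $P_{xy}$ has height at most $(h+2)^{|C|/2}$. So for a fixed $H$ that is not a cactus, the largest height with at most $N$ arcs is $2^{\Theta(N)}$.

## 4 Conclusions

Schaffers asked which inequalities describe the polyhedron of a general series-parallel instance. Any answer must include the facets of theorem 1. These reproduce every rational cone $\mathcal K(B)$ with only three hubs and unit volumes, although optimization over these instances is a simple enumeration. The graphs over which all heights are polynomially bounded are exactly the cacti.

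The lower bounds hold for both $P^I$ and $P_{xy}$, so they do not depend on whether the two coincide on series-parallel graphs. Our classification lets the root be any node of the backbone. We have not classified backbones with a prescribed root. The first case not covered is the diamond rooted at a node of degree two.
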